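# A short proof of stable recovery for sparse deep structured linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malgouyres proved that a null space property characterizes the sparse structured linear networks whose weights are determined, up to rescaling, with an error proportional to the reconstruction error. His proof imports an inverse Lipschitz estimate for the Segre embedding, due to Malgouyres and Landsberg, which holds for nearby tensors. We give a short, self-contained proof in which that estimate follows from a choice of signs and one triangle inequality. The constant improves from 7 to 2, the number of weights is replaced by the number of active weights, and both smallness hypotheses disappear. We also prove the converse and treat convolutional linear networks, for which the published bound needs two corrections.

## 1. Introduction

### 1.1 Stability of the weights

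Two training runs of a neural network can fit the same sample equally well and still return different weights. The hidden features can only be regarded as properties of the data when this does not happen, apart from the unavoidable exchange of scalar factors between layers. For sparse linear networks, the main theorem of Malgouyres (2020) says when this is so.

**Informal theorem (Stable recovery).** *Suppose that the architecture and the inputs satisfy a null space property. If two sparse parameters fit the outputs with errors $\delta$ and $\eta$, then their distance modulo rescaling is at most $C(\delta+\eta)$, with an explicit $C$.*

The formal statement is Theorem 3. Its proof has two steps.

- **From predictions to tensors.** The prediction is a linear function of the tensor product of the layers' weights. The null space property bounds the error on this tensor.
- **From tensors to weights.** Two close rank-one tensors have close factors. This is the non-linear step, and the one we simplify.

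### 1.2 Earlier results on stable recovery

Malgouyres and Landsberg (2016, 2019) introduced the Tensorial Lifting and characterized stability under general constraints on the weights. The 2019 article proves the second step above with the constant $7(HS)^{1/p}$, provided that the two tensors differ, in the maximum norm, by at most half the norm of the larger one.

Malgouyres (2020), first circulated in 2017, specializes the analysis to sparsity constraints and quotes that estimate without proof. Our Theorems 1 to 5 are numbered like their counterparts in the 2020 version. The definitions come from that article, as do the linear arguments in Section 3, which we only condense. They follow the pattern of Cohen, Dahmen and DeVore (2009), extended to general models by Bourrier et al. (2014).

Other works address neighbouring questions. Zheng, Riccietti and Gribonval (2021) study exact identifiability of sparse two-layer factorizations. Vannieuwenhoven (2017) analyses the first-order sensitivity of the factors of a tensor decomposition. López et al. (2025, Section 8.1) bound the error on the factors of a rank-one tensor when their entries are bounded below by a positive constant. We know of no other proof of the estimate needed here.

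Our contribution is the proof of Theorem 1. The idea of reading the factors on the fibres through a largest entry is not ours: as we recall it, the proof of Malgouyres and Landsberg starts there too. It then builds new factors from these fibres using fractional powers, estimates those powers, and corrects the result so that all layers have equal norms. None of these operations is needed. We compare the given factors directly, using only that *deleting a factor from a product of numbers in $(0,1]$ moves the product towards 1*. No outside result is used beyond elementary linear algebra.

### 1.3 The networks and their supports

Fix integers $H,S\ge2$. A parameter is an element $w=(w_1,\dots,w_H)$ of $W=(\mathbb R^S)^H$. The architecture consists of linear maps $M_h:\mathbb R^S\to\mathbb R^{m_h\times m_{h-1}}$. On inputs stored in the columns of $X\in\mathbb R^{m_0\times n}$, the network predicts
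$$f_w(X)=M_H(w_H)\cdots M_1(w_1)X .$$

A *support* is a tuple $\mathcal S=(\mathcal S_1,\dots,\mathcal S_H)$ of subsets of $\{1,\dots,S\}$. Unions are taken layer by layer, and $|\mathcal S|=\sum_h|\mathcal S_h|\le HS$. Let $W_{\mathcal S}$ be the set of $w$ with $\operatorname{supp}(w_h)\subset\mathcal S_h$ for every $h$. We fix a family $\mathcal M$ of supports and call $w$ *admissible* if $w\in W_{\mathcal S}$ for some $\mathcal S\in\mathcal M$.

### 1.4 The solutions to be compared

Given outputs $Y\in\mathbb R^{m_H\times n}$, we compare $\overline w\in W_{\overline{\mathcal S}}$ and $\overline w'\in W_{\overline{\mathcal S}'}$, where $\overline{\mathcal S},\overline{\mathcal S}'\in\mathcal M$. Their errors are
$$\delta=\|f_{\overline w}(X)-Y\|,\qquad \eta=\|f_{\overline w'}(X)-Y\|.\tag{1}$$
Throughout, $\|\cdot\|_p$ is the entrywise $\ell^p$ norm and $\|\cdot\|=\|\cdot\|_2$.

## 2. Notation, the Segre embedding and the Tensorial Lifting

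The Segre embedding is $P(w)=w_1\otimes\cdots\otimes w_H$. Its entry at $\mathbf i=(i_1,\dots,i_H)$ is $w_{1,i_1}\cdots w_{H,i_H}$, so that $\|P(w)\|_p=\prod_h\|w_h\|_p$.

Let $W_*$ be the set of parameters with no zero layer. The class $[w]$ of $w\in W_*$ consists of all $(\lambda_1w_1,\dots,\lambda_Hw_H)$ with real $\lambda_h$ of product 1. Its elements have the same support and the same image under $P$.

Call $w$ *balanced* if the norms $\|w_h\|_\infty$ are all equal. Their common value is then $\|P(w)\|_\infty^{1/H}$. Every class has balanced elements, and they differ from one another by sign changes in an even number of layers. For $p\in[1,\infty]$ and $w,v\in W_*$, the distance of Malgouyres and Landsberg is
$$d_p([w],[v])=\min\big\{\|w'-v'\|_p:\ w'\in[w]\text{ and }v'\in[v]\text{ balanced}\big\}.$$
We abbreviate
$$\mu(w,v)=\max\big(\|P(w)\|_\infty,\|P(v)\|_\infty\big)^{1-\frac1H}.$$

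**Theorem 1 (From tensors to weights).** *Let $\mathcal U$ be a support and let $w,v\in W_*\cap W_{\mathcal U}$. For every $p\in[1,\infty]$,*
$$d_p([w],[v])\le 2\,|\mathcal U|^{1/p}\,\frac{\|P(w)-P(v)\|_\infty}{\mu(w,v)} .$$

**Proof.** Both sides depend only on the classes, and both are symmetric and positively homogeneous of degree one in $(w,v)$. Neither changes when $w_h$ and $v_h$ are negated together. We may therefore assume that $w$ and $v$ are balanced and that, for suitable indices $i_h$,
$$\|v_h\|_\infty\le\|w_h\|_\infty=w_{h,i_h}=1\qquad(h=1,\dots,H).$$
Then $\mu(w,v)=1$. Put $r=\|P(w)-P(v)\|_\infty$. As $w-v$ has at most $|\mathcal U|$ non-zero entries, it suffices to obtain $\|w_h-v_h\|_\infty\le2r$ for all $h$. This is immediate if $r\ge1$, so let $r<1$.

The entry $(i_1,\dots,i_H)$ of $P(w)-P(v)$ shows that
$$\prod_h v_{h,i_h}\ge1-r>0 .$$
Thus $v_{h,i_h}$ is negative for an even number of layers. Negating these layers keeps $v$ balanced and in its class, so we may assume that all $v_{h,i_h}$ lie in $(0,1]$. It follows that
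$$c_h:=\prod_{k\ne h}v_{k,i_k}\in[1-r,\,1].$$
Fixing the $k$-th index of $P(w)-P(v)$ at $i_k$ for every $k\ne h$ leaves the vector $w_h-c_hv_h$. Hence
$$\|w_h-v_h\|_\infty\le\|w_h-c_hv_h\|_\infty+(1-c_h)\|v_h\|_\infty\le r+r.\qquad\blacksquare$$

For $p=\infty$, the constant 2 is optimal for all $H,S\ge2$. Indeed, with $e_1,e_2$ the first canonical vectors, take $w=(e_1+e_2,e_1,\dots,e_1)$ and $v=(e_1-e_2,e_2,\dots,e_2)$. Then $\|P(w)-P(v)\|_\infty=\mu(w,v)=1$, while $\|w_1\pm v_1\|_\infty=2$.

The opposite estimate, also due to Malgouyres and Landsberg, is needed only for the converse theorem. We include the standard telescoping proof of its Euclidean case.

**Theorem 2 (From weights to tensors).** *For all $w,v\in W_*$,*
$$\|P(w)-P(v)\|\le S^{\frac{H-1}2}\sqrt H\;\mu(w,v)\,d_2([w],[v]).$$

**Proof.** Choose balanced representatives attaining $d_2$. All their layers have Euclidean norm at most $\sqrt S\,\mu(w,v)^{1/(H-1)}$. In the identity
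$$P(w)-P(v)=\sum_h v_1\otimes\cdots\otimes v_{h-1}\otimes(w_h-v_h)\otimes w_{h+1}\otimes\cdots\otimes w_H,$$
the $h$-th term therefore has norm at most $S^{(H-1)/2}\mu(w,v)\|w_h-v_h\|$. Finally, $\sum_h\|w_h-v_h\|\le\sqrt H\,\|w-v\|$. $\blacksquare$

Since $f_w(X)$ is linear in each $w_h$, there is a unique linear map $\mathcal A$ on tensors such that
$$f_w(X)=\mathcal AP(w)\qquad\text{for all }w\in W.\tag{2}$$
It sends $e_{i_1}\otimes\cdots\otimes e_{i_H}$ to $M_H(e_{i_H})\cdots M_1(e_{i_1})X$. This is the *Tensorial Lifting*.

## 3. Sufficient and necessary conditions under a sparsity constraint

For a support $\mathcal U$, let $\Pi_{\mathcal U}$ set to zero the entries of a tensor outside $\mathcal U_1\times\cdots\times\mathcal U_H$, and let $\mathcal A_{\mathcal U}=\mathcal A\Pi_{\mathcal U}$. The set $P(W_{\mathcal S})$ is closed under multiplication by real scalars. Hence so is
$$\mathcal D(\mathcal S,\mathcal S')=P(W_{\mathcal S'})-P(W_{\mathcal S})=P(W_{\mathcal S'})+P(W_{\mathcal S}).$$
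For $T\in\mathcal D(\mathcal S,\mathcal S')$ and $\mathcal U=\mathcal S\cup\mathcal S'$, we have
$$\Pi_{\mathcal U}T=T\qquad\text{and}\qquad\mathcal A_{\mathcal U}T=\mathcal AT.\tag{3}$$

**Definition 1 (Sparse-deep-NSP).** The map $\mathcal A$ has the *sparse-deep-Null Space Property* for $\mathcal M$, with positive constants $(\gamma,\rho)$, if the following holds for all $\mathcal S,\mathcal S'\in\mathcal M$ and $\mathcal U=\mathcal S\cup\mathcal S'$. Whenever $T\in\mathcal D(\mathcal S,\mathcal S')$, $\|\mathcal A_{\mathcal U}T\|\le\rho$ and $T'\in\operatorname{Ker}\mathcal A_{\mathcal U}$,
$$\|T\|\le\gamma\,\|T-\Pi_{\mathcal U}T'\|.\tag{4}$$

The original definition also asks that $\gamma\ge1$. Taking $T'=0$ shows that this is automatic, unless $P$ vanishes on all admissible parameters.

**Definition 2 (Deep-lower-RIP constant).** We denote by $\sigma_{\mathcal M}$ any positive number such that, for all $\mathcal U$ as above,
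$$\sigma_{\mathcal M}\|\Pi_{\mathcal U}R\|\le\|\mathcal A_{\mathcal U}R\|\qquad\text{whenever }R\perp\operatorname{Ker}\mathcal A_{\mathcal U}.\tag{5}$$

Any positive lower bound on the non-zero singular values of the finitely many maps $\mathcal A_{\mathcal U}$ will do.

**Theorem 3 (The null space property implies stable recovery).** *Suppose that $\mathcal A$ has the sparse-deep-NSP for $\mathcal M$ with constants $(\gamma,\rho)$. Let $\overline w,\overline w',\delta,\eta$ be as in (1), and let $\mathcal U=\overline{\mathcal S}\cup\overline{\mathcal S}'$. Then*
$$\|P(\overline w')-P(\overline w)\|\le\frac{\gamma}{\sigma_{\mathcal M}}(\delta+\eta).$$
*If $\overline w,\overline w'\in W_*$, so that their classes are defined, then for every $p\in[1,\infty]$,*
$$d_p([\overline w'],[\overline w])\le2\,|\mathcal U|^{1/p}\min\Big(\|P(\overline w)\|_\infty^{\frac1H-1},\|P(\overline w')\|_\infty^{\frac1H-1}\Big)\frac{\gamma}{\sigma_{\mathcal M}}(\delta+\eta).$$

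**Proof.** Let $T=P(\overline w')-P(\overline w)$, and let $T'$ be its orthogonal projection onto $\operatorname{Ker}\mathcal A_{\mathcal U}$. Inequality (4) holds for $(\lambda T,\lambda T')$ when $\lambda>0$ is small, hence for $(T,T')$ by homogeneity. Using (3), and (5) with $R=T-T'$, we get
$$\|T\|\le\gamma\|\Pi_{\mathcal U}(T-T')\|\le\frac{\gamma}{\sigma_{\mathcal M}}\|\mathcal A_{\mathcal U}(T-T')\|=\frac{\gamma}{\sigma_{\mathcal M}}\|\mathcal AT\|.$$
By (1) and (2), $\|\mathcal AT\|\le\delta+\eta$, which gives the first bound. The second follows from Theorem 1, since $\|T\|_\infty\le\|T\|$ and the minimum in the statement equals $1/\mu(\overline w,\overline w')$. $\blacksquare$

This contains Theorem 3 of Malgouyres (2020). That theorem has $7(HS)^{1/p}$ in place of $2|\mathcal U|^{1/p}$. It also assumes $\delta+\eta\le\rho$ and, for the second bound,
$$\frac{\gamma}{\sigma_{\mathcal M}}(\delta+\eta)\le\tfrac12\max\big(\|P(\overline w)\|_\infty,\|P(\overline w')\|_\infty\big).$$

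We complete the characterization with the converse, whose constants are the original ones.

**Theorem 4 (Stable recovery implies the null space property).** *Let $C,\rho>0$. Suppose that*
$$d_2([w'],[w])\le C\,\|e\|/\mu(w,w')$$
*whenever $w,w'\in W_*$ are admissible, $\|e\|\le\rho$, and $Y=\mathcal AP(w)+e$ satisfies $\|\mathcal AP(w')-Y\|\le\|e\|$. Then $\mathcal A$ has the sparse-deep-NSP for $\mathcal M$ with constants $(\gamma,\rho)$, where*
$$\gamma=C\,S^{\frac{H-1}2}\sqrt H\,\sigma_{\max}$$
*and $\sigma_{\max}$ is the largest singular value of $\mathcal A$.*

**Proof.** Let $\mathcal U,T,T'$ be as in Definition 1. We may assume $T\ne0$. Write $T=P(w')-P(w)$ with $w,w'$ admissible. We can take both in $W_*$: if one of the two tensors vanishes, then $T=P(u)$ for an admissible $u\in W_*$, and we use $w=u$ and $w'=(2u_1,u_2,\dots,u_H)$.

The hypothesis applies with $e=\mathcal AT$, because $\|e\|\le\rho$ by (3) and $Y=\mathcal AP(w')$. Together with Theorem 2, it gives
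$$\|T\|\le C\,S^{\frac{H-1}2}\sqrt H\,\|\mathcal AT\|.$$
Since $\mathcal A\Pi_{\mathcal U}T'=0$, we have $\|\mathcal AT\|\le\sigma_{\max}\|T-\Pi_{\mathcal U}T'\|$, and (4) follows. $\blacksquare$

## 4. Application to sparse convolutional linear networks

Consider a directed graph with nodes in layers $0,\dots,H$, whose edges of depth $h$ go from layer $h-1$ to layer $h$. The leaves form layer $0$, and layer $H$ is a single root. Let $\mathcal P$ be the set of paths from a leaf to the root.

Signals are indexed by $\mathbb Z/N\mathbb Z$. Every leaf receives the input $x\in\mathbb R^N$, every edge convolves with its kernel, and every other node adds its incoming signals. The weight $w_{h,i}$ is the entry, at a prescribed position $\tau_h(i)$, of the kernel on a prescribed edge $\mathbf e_h(i)$ of depth $h$. Distinct weights occupy distinct entries, and all remaining entries are zero.

For a support $\mathcal U$, let $I_{\mathcal U}$ be the set of $\mathbf i\in\mathcal U_1\times\cdots\times\mathcal U_H$ such that $\mathbf p_{\mathbf i}=(\mathbf e_1(i_1),\dots,\mathbf e_H(i_H))$ belongs to $\mathcal P$. Put $\tau(\mathbf i)=\sum_h\tau_h(i_h)\bmod N$. Expanding the convolutions shows that, for $w\in W_{\mathcal U}$,
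$$f_w(x)=k_w*x,\qquad\text{where}\qquad k_w(j)=\sum_{\mathbf i\in I_{\mathcal U},\ \tau(\mathbf i)=j}P(w)_{\mathbf i}.\tag{6}$$

Malgouyres's condition on the architecture is that, for all $\mathcal S,\mathcal S'\in\mathcal M$, the matrix of $f_w$ has entries in $\{0,1\}$ when $w$ is the indicator of $\mathcal S\cup\mathcal S'$. By (6), this says exactly that
$$\tau\text{ is injective on }I_{\mathcal S\cup\mathcal S'}\text{ for all }\mathcal S,\mathcal S'\in\mathcal M.\tag{7}$$

Let $w^{\mathbf p}$ be obtained from $w$ by setting to zero the weights off the path $\mathbf p$. For parameters with no zero kernel and $1\le p<\infty$, the error is measured path by path:
$$\Delta_p(w,v)=\Big(\sum_{\mathbf p\in\mathcal P}d_p([w^{\mathbf p}],[v^{\mathbf p}])^p\Big)^{1/p}.$$

**Theorem 5 (Stability of convolutional networks).** *Assume (7), and let $X$ have full row rank, with smallest singular value $\sigma_{\min}(X)$. Let $\overline w,\overline w'$ be as in (1), with no zero kernel, and let $\mathcal U=\overline{\mathcal S}\cup\overline{\mathcal S}'$. If every kernel of $\overline w$ has maximum norm at least $\varepsilon>0$, then for $1\le p<\infty$,*
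$$\Delta_p(\overline w',\overline w)\le\frac{2\,|\mathcal U|^{1/p}\,|\mathcal P|^{\max(0,\frac1p-\frac12)}}{\sqrt N\,\sigma_{\min}(X)\,\varepsilon^{H-1}}\,(\delta+\eta).$$

The proof, in Appendix A, applies Theorem 1 directly and does not go through the null space property.

Under an additional smallness hypothesis on each path, Theorem 5 of Malgouyres (2020) states that
$$\Delta_p(\overline w',\overline w)\le\frac{7\,(HS)^{1/p}}{\sqrt N\,\sigma_{\min}(X)^2\,\varepsilon^{H-1}}\,(\delta+\eta).\tag{8}$$
Our bound implies (8) when $p\ge2$ and $\sigma_{\min}(X)\le7/2$. Restrictions of both kinds are unavoidable.

**Proposition 1 (Both corrections are needed).** *For every $p\in[1,\infty)$, inequality (8) can fail when $\sigma_{\min}(X)$ is large. For every $p\in[1,2)$, it can fail with $X=\mathrm{Id}$. In both cases $\overline w'$ can be taken arbitrarily close to $\overline w$, so that the smallness hypothesis holds.*

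The example is in Appendix B. The derivation of (8) counts $\sigma_{\min}(X)$ twice, and it adds the norms of disjointly supported matrices instead of their squares. Neither point affects the original Theorems 3 and 4.

## 5. Conclusion

Stable recovery of sparse structured linear networks rests on one orthogonal projection and one comparison of fibres. Once the layers are normalized to the unit cube, that comparison needs no closeness assumption, and the resulting bound involves only the active weights. Applied to each path, it also gives the stability of convolutional linear networks.

## Appendix A. Proof of Theorem 5

Put $T=P(\overline w')-P(\overline w)$ and $T^{\mathbf p}=P((\overline w')^{\mathbf p})-P(\overline w^{\mathbf p})$. The entry $T^{\mathbf p}_{\mathbf i}$ equals $T_{\mathbf i}$ if $\mathbf p_{\mathbf i}=\mathbf p$, and is zero otherwise. By (6) and (7),
$$\|k_{\overline w'}-k_{\overline w}\|^2=\sum_{\mathbf i\in I_{\mathcal U}}T_{\mathbf i}^2=\sum_{\mathbf p\in\mathcal P}\|T^{\mathbf p}\|^2.$$
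Let $Z$ be the matrix of convolution with $k_{\overline w'}-k_{\overline w}$. Its $N$ columns are shifts of this kernel, so
$$\delta+\eta\ge\|ZX\|\ge\sigma_{\min}(X)\|Z\|=\sqrt N\,\sigma_{\min}(X)\Big(\sum_{\mathbf p}\|T^{\mathbf p}\|^2\Big)^{1/2}.\tag{9}$$

On each path, $\|P(\overline w^{\mathbf p})\|_\infty\ge\varepsilon^H$. Theorem 1 therefore gives
$$d_p\big([(\overline w')^{\mathbf p}],[\overline w^{\mathbf p}]\big)\le2\,|\mathcal U|^{1/p}\,\varepsilon^{1-H}\,\|T^{\mathbf p}\|.$$
Take the $\ell^p$ norm over $\mathbf p$, use $\|z\|_p\le|\mathcal P|^{\max(0,1/p-1/2)}\|z\|_2$ for $z\in\mathbb R^{\mathcal P}$, and apply (9). $\blacksquare$

## Appendix B. Proof of Proposition 1

Place two nodes in each of the layers $0,\dots,H-1$, and include all edges between consecutive layers, up to the root. There are $4H-2$ edges and $2^H$ paths. Take $N=2^{4H}$, number the edges from $0$, and give the $j$-th edge one weight, at position $2^j$. Let $\mathcal S$ be the support formed by these weights, and let $\mathcal M=\{\mathcal S\}$. Give each of the two edges of depth $H$ a second weight, at position $0$ and outside $\mathcal S$, so that every layer has $S=4$ weights. Uniqueness of binary expansions gives (7).

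Let $\overline w$ be the indicator of $\mathcal S$. For $t,\lambda>0$, set
$$\overline w'=(1+t)\overline w,\qquad X=\lambda\,\mathrm{Id},\qquad Y=f_{\overline w}(X),\qquad\varepsilon=1.$$
The restrictions of $\overline w$ and $\overline w'$ to a path are balanced, with one non-zero entry per layer, equal to $1$ and $1+t$ respectively. Their distance $d_p$ is thus $H^{1/p}t$. The kernel $k_{\overline w}$ has $2^H$ entries equal to 1, and its other entries are zero. Hence
$$\Delta_p(\overline w',\overline w)=(2^HH)^{1/p}\,t,\qquad\delta=0,\qquad\eta=\lambda\sqrt N\,2^{H/2}\big((1+t)^H-1\big).$$

If (8) held for arbitrarily small $t$, dividing by $t$ and letting $t\to0$ would give
$$\lambda\,2^{H(\frac1p-\frac12)}\le7\cdot4^{1/p}\,H .$$
For fixed $H$ and $p$, this is false when $\lambda$ is large. For $\lambda=1$ and $p<2$, it is false when $H$ is large. $\blacksquare$
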